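\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\hG}{\widehat{\Gamma}}

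\title{The Optimal High-Rate Distortion of Joint Source-Channel\\
Vector Quantization for Noisy Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest end-to-end mean square error (MSE) with which a
$K$-sparse Gaussian vector of length $N$ can be reconstructed when $M$ noisy
compressed sensing (CS) measurements are encoded into $R$ uses of a discrete
memoryless channel of capacity $C$. Shirazinia, Chatterjee and Skoglund gave
a lower bound on this MSE for large rate and dimension. We determine its
exact asymptotic value for Gaussian sensing matrices. When all dimensions
grow proportionally and $R/N$ is large, the optimal MSE per component exceeds
the unquantized minimum MSE by $\Lambda 2^{-2CR/M}$, up to a relative error
that is exponentially small in $R/N$. The constant $\Lambda$ has an explicit
single-letter formula. The result holds at all but countably many noise
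levels, and its converse part covers all encoders and decoders. It follows
that the estimate-and-compress and compress-and-estimate schemes in the
literature are both strictly suboptimal at high rates. We also give a
non-asymptotic lower bound with exponent $2CR/M$ for every full-rank sensing
matrix.
\end{abstract}

\section{Introduction}

A compressed sensing (CS) sensor observes $M$ noisy linear measurements of a
$K$-sparse vector $\X\in\mathbb R^N$, and must describe them to a remote
decoder over a noisy channel. Shirazinia, Chatterjee and Skoglund \cite{SCS}
formulated this as a joint source-channel vector quantization (VQ) problem.
For Gaussian non-zero coefficients, noise variance $\sigma^2$, mutual
coherence $\mu$, rate $R$ and channel capacity $C$, their Proposition~1
states that, for large rate and dimension, the end-to-end mean square error
(MSE) obeys
\begin{equation}\label{eq:old}
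D\ge Kc_1+c_1c_2\,2^{-2C\left(R-\log_2\binom NK\right)/K},
\end{equation}
where $c_1=\sigma^2/(1+\sigma^2+(K+1)\mu)$ and
$c_2=2(\frac K2\Gamma(\frac K2))^{2/K}(1+\frac2K)^{K/2}$. The bound has three
ingredients: an error floor, an exponent and a leading constant.
\textit{Our objective is to find the true value of all three, by proving a
converse for arbitrary encoder-decoder pairs and constructing a code that
meets it.}

\subsection{Background}
The closest earlier work falls into three groups.
\begin{enumerate}
\item The first group gives lower bounds by revealing the support of $\X$.
The bound \eqref{eq:old} is of this kind, and draws on the rate-distortion
theory of sparse sources \cite{WV}. Leinonen, Codreanu, Juntti and Kramer
\cite{LCJK} later computed the remote rate-distortion function when both
terminals know the support. These bounds do not account for the uncertainty
about the support that the measurements leave.

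\item The second group analyzes particular schemes for large Gaussian
matrices. Kipnis, Reeves, Eldar and Goldsmith \cite{KREG} studied
\textit{estimate-and-compress} (EC), which attains the remote distortion-rate
function of an equivalent scalar channel. Their converse concerns sub-blocks
of fixed length, not the whole vector. In \textit{compress-and-estimate}
(CE), the measurements are encoded with a Gaussian or spherical codebook,
whose effect is that of additional white noise \cite{KRE,KR}.

\item The third group treats CS without quantization. The limiting mutual
information and minimum MSE (MMSE) are known \cite{RP,BKMMZ}. Celentano, Fan,
Lin and Mei \cite{CFLM} related the posterior marginals to the
Thouless-Anderson-Palmer (TAP) equations.
\end{enumerate}
To our knowledge, the high-rate behavior of the optimal MSE had not been
determined. Classical high-resolution theory, such as that of Linder and
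Zamir \cite{LZ}, suggests that it should involve an entropy and a Jacobian.
That theory lets the distortion vanish in a fixed dimension. Here the
dimension grows first, and the Jacobian belongs to an estimator that sums
over $\binom NK$ supports.

\subsection{Contributions}
We prove the following.
\begin{itemize}
\item A lower bound for every full-rank sensing matrix and every rate, whose
exponent is $2CR/M$ in place of $2CR/K$ (Proposition~\ref{prop:any}).
\item The exact floor, exponent and leading constant of the optimal MSE for
large Gaussian matrices (Theorem~\ref{thm:main}). This is the main result.
\item The strict suboptimality of EC and CE at high rates. The loss of CE is
an unbounded factor as the noise vanishes (Proposition~\ref{prop:ce}).
\end{itemize}

\subsection{Outline}
Section~\ref{sec:pre} introduces the model and a scalar channel.
Section~\ref{sec:main} states the results. Section~\ref{sec:proof} derives
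the main theorem from a converse and a covering statement for the MMSE
estimate, and Section~\ref{sec:concl} concludes. The remaining proofs are in
the appendices.

\subsection{Notations}
Logarithms are natural, and only $C$ is measured in bits. We write $h(\cdot)$
for differential entropy and $\|\cdot\|$ for the Euclidean or operator norm.
Scalar functions act on vectors componentwise, and $\Phi_j$ is the $j$th
column of $\Phi$. Constants in $O(\cdot)$ depend only on the parameters
$(\kappa,\alpha,\sigma)$ introduced below.

\section{Preliminaries of CS}\label{sec:pre}

The measurements are $\Y=\Phi\X+\W$, with $\Phi\in\mathbb R^{M\times N}$ and
$M<N$. We keep the assumptions of \cite{SCS}:
\begin{enumerate}[i.]
\item the support of $\X$ is uniform among the sets of size $K\ge1$;
\item the non-zero coefficients are i.i.d.\ $\mathcal N(0,1)$;
\item $\W\sim\mathcal N(\mathbf 0,\sigma^2\I_M)$ is independent of $\X$, and
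$\sigma>0$.
\end{enumerate}
In the \textit{large-system limit}, $K/N\to\kappa\in(0,1)$,
$M/N\to\alpha\in(0,1)$, and $\Phi$ has i.i.d.\ $\mathcal N(0,1/M)$ entries,
independent of $(\X,\W)$.

Let $X_0\sim(1-\kappa)\delta_0+\kappa\mathcal N(0,1)$ and
$Z\sim\mathcal N(0,1)$ be independent. Let $\mathsf i(x)$ and $\mmse(x)$ be
the mutual information and the MMSE of the channel
$X_0\mapsto X_0+\sqrt xZ$, and put
\[
F(x)=\mathsf i(x)+\frac\alpha2\log(2\pi x)+\frac{\alpha\sigma^2}{2x},
\qquad x>0 .
\]
We use the replica formula \cite[Theorem~1]{BKMMZ}, written in the
one-variable form of \cite{RP}. If $\X^\circ$ has i.i.d.\ entries distributed
as $X_0$ and $\Y^\circ=\Phi\X^\circ+\W$, then for all $\alpha,\sigma>0$,
\begin{equation}\label{eq:replica}
\tfrac1N h(\Y^\circ|\Phi)\to\min_{x>0}F(x).
\end{equation}
We assume that $F$ has a unique minimizer $\tau^2$. For given
$(\kappa,\alpha)$ this excludes at most countably many $\sigma$, because
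$\min F$ is concave in $\sigma^2$ and distinct minimizers give distinct
supergradients. Define
\[
H=X_0+\tau Z,\quad \eta(s)=\E[X_0|H=s],\quad
V=\eta'(H)=\frac{\mathrm{Var}(X_0|H)}{\tau^2},\quad c=\frac{\sigma^2}{\tau^2}.
\]
The standard derivative formulas \cite{GWSV} give
$2x^2F'(x)=\alpha(x-\sigma^2)-\mmse(x)$ and $\mmse'(\tau^2)=\E V^2$. The
first- and second-order conditions at $\tau^2$ therefore read
\begin{equation}\label{eq:fix}
\E V=\mmse(\tau^2)/\tau^2=\alpha(1-c),\qquad \E V^2\le\alpha .
\end{equation}
In particular, $0<c<1$. Explicitly,
\begin{equation}\label{eq:eta}
\eta(s)=\frac{s}{(1+\tau^2)(1+ae^{-bs^2})},\qquad
a=\frac{1-\kappa}{\kappa}\sqrt{1+\tau^{-2}},\quad
b=\frac1{2\tau^2(1+\tau^2)} .
\end{equation}
Thus $\eta'$ lies between two positive constants and $\eta''$ is bounded. The
function $g(u)=\eta^{-1}(u)-u$ then has bounded first and second derivatives.
Put $G=g'(\eta(H))=1/V-1$. The analytic function $\eta'-1$ has a non-zero
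limit at $\pm\infty$, so it has finitely many zeros, each of finite order.
Hence there is $\beta\in(0,1]$ with
\begin{equation}\label{eq:small}
\PP(|G|\le\gamma)=O(\gamma^\beta),\qquad\gamma>0 .
\end{equation}
For a bounded and almost surely positive random variable $T$, let
\[
\psi(T)=\min_{t>0}\{\E\log(T+t)-\alpha\log t\}.
\]
The minimum is attained at the unique solution of $\E[t/(T+t)]=\alpha$.

\section{Optimal Joint Source-Channel VQ for CS}\label{sec:main}

\subsection{System Description and Performance Criterion}
An encoder maps $\Y$ to $R$ inputs of a discrete memoryless channel (DMC) of
capacity $C>0$. For a binary channel this is the $R$-bit index of \cite{SCS}.
A decoder maps the channel outputs to $\widehat\X\in\mathbb R^N$. Both
mappings may depend on $\Phi$ in any way. For a given $\Phi$, let $D^\star$
be the infimum of $D=\E\|\X-\widehat\X\|^2$ over all such pairs. With
$\widetilde\X=\E[\X|\Y,\Phi]$, we have the familiar decomposition
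\cite{WZ,SCS}
\[
D=D_{cs}+D_q,\qquad D_{cs}=\E\|\X-\widetilde\X\|^2,\qquad
D_q=\E\|\widetilde\X-\widehat\X\|^2 .
\]

\subsection{Analysis of MSE}
We start with an elementary bound that needs no asymptotics.

\begin{proposition}\label{prop:any}
Let $\Phi$ be any fixed matrix of rank $M$, and let
$\Sigma(\y)=\mathrm{cov}(\X|\Y=\y)$. For every $R$,
\[
D^\star\ge D_{cs}+\Lambda_\Phi2^{-2CR/M},\qquad
\Lambda_\Phi=\frac{M\exp\left\{\frac2M\left(h(\Y)+
\E\log\det\frac{\Phi\Sigma(\Y)\Phi^\top}{\sigma^2}\right)\right\}}
{2\pi e\det(\Phi\Phi^\top)^{1/M}}>0 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:easy}.
\end{proof}

The main result shows that this exponent is the right one for large Gaussian
matrices, and identifies the optimal constant.

\begin{theorem}\label{thm:main}
Let $\kappa,\alpha\in(0,1)$ and $\sigma>0$ be such that $F$ has a unique
minimizer $\tau^2$. Define
\begin{equation}\label{eq:Lambda}
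\Lambda=\alpha\tau^2\exp\left\{\frac{2\,\mathsf i(\tau^2)+\Psi}{\alpha}
-\frac{\sigma^2}{\tau^2}\right\},\qquad
\Psi=\min_{t>0}\left\{\E\log\big((1-V)^2+tV^2\big)-\alpha\log t\right\}.
\end{equation}
There are $A,\theta>0$, depending only on $(\kappa,\alpha,\sigma)$, with the
following property. For every DMC of capacity $C>0$ and every $r>0$, in the
large-system limit with $R/N\to r$, with probability tending to one over
$\Phi$,
\begin{equation}\label{eq:main}
\left|\frac{D^\star}{N}-\mmse(\tau^2)-\Lambda\,2^{-2Cr/\alpha}\right|
\le A\,2^{-2(1+\theta)Cr/\alpha}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\begin{rem}
In the large-system limit, the Welch bound
$\mu^2\ge(N-M)/(M(N-1))$ gives $c_1=O(N^{-1/2})$, and $c_2=O(N)$. At a fixed
$r$, the right-hand side of \eqref{eq:old} is therefore of order at most
$\sqrt N$, whereas $D^\star$ is of order $N$.
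\end{rem}

\begin{rem}
The excess MSE falls by $6C/M$ dB per channel use, not by $6C/K$ dB. The
reason is that, at any positive noise level, $\widetilde\X$ is not sparse. It
ranges over a curved $M$-dimensional surface in $\mathbb R^N$.
\end{rem}

\begin{ex}
Formula \eqref{eq:Lambda} can be checked at the Gaussian endpoint $\kappa=1$.
There $V=1/(1+\tau^2)$, and \eqref{eq:Lambda} becomes
$\log(\Lambda/\alpha)=(h_b(\alpha)-2\mathsf i(\tau^2))/\alpha-c-\log\tau^2$,
where $h_b$ is the binary entropy. Reverse water-filling gives instead
\[
\log\frac\Lambda\alpha=\lim\frac1M\log\det(\Phi\Phi^\top)
-\lim\frac1M\log\det(\Phi\Phi^\top+\sigma^2\I_M).
\]
These limits are $h_b(\alpha)/\alpha-1$ and
$2F(\tau^2)/\alpha-\log(2\pi e)$, so the two answers agree.
\end{ex}

\subsection{Comparison with Known Schemes}
Suppose that EC and CE are followed by a capacity-achieving channel code. The
excess MSE per component of EC \cite{KREG} is the distortion-rate function of
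$\eta(H)$. By the Shannon lower bound it is at least a positive constant
times $2^{-2Cr}$. Since $\alpha<1$, EC misses the optimal exponent.

CE acts as additional noise of variance
$(\sigma^2+\kappa/\alpha)/(2^{2Cr/\alpha}-1)$ \cite{KRE,KR}. Put
$\varrho=\E V^2/\alpha\in(0,1]$. Differentiating
$\tau^2=\sigma^2+\mmse(\tau^2)/\alpha$ shows that the limiting MMSE has
derivative $\alpha\varrho/(1-\varrho)$ in $\sigma^2$. With optimal decoding,
CE thus has the right exponent, with the constant
\[
\Lambda_{\rm CE}=(\alpha\sigma^2+\kappa)\frac{\varrho}{1-\varrho},
\]
which we read as $+\infty$ if $\varrho=1$.

\begin{proposition}\label{prop:ce}
We have $\Lambda/\Lambda_{\rm CE}\le(1-\varrho)e^{\varrho}<1$. If
$\alpha>\kappa$, then $\Lambda/\Lambda_{\rm CE}\to0$ as $\sigma\to0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:easy}.
\end{proof}

\section{Quantization of the MMSE Estimate}\label{sec:proof}

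\subsection{Structure of the Estimate}
We couple $\X$ with the i.i.d.\ source $\X^\circ$. Draw independently a
standard Gaussian vector $\mathbf a\in\mathbb R^N$, a uniform ordering of the
coordinates, and $K^\circ\sim\mathrm{Bin}(N,\kappa)$. Let $\X$ and
$\X^\circ$ agree with $\mathbf a$ on the first $K$ and $K^\circ$ coordinates
of the ordering, respectively, and vanish elsewhere. Both sources share
$\Phi$ and $\W$. Let $p$ be the density of $\Y^\circ$ given $\Phi$, and put
\[
\m=\E[\X^\circ|\Y^\circ,\Phi],\qquad \z=(\Y^\circ-\Phi\m)/c,\qquad
\Gamma=\mathrm{diag}(g'(\m)).
\]

\begin{lemma}\label{lem:tap}
The following limits hold in $L^1$, jointly over the matrix, source and
noise.
\begin{enumerate}[(a)]
\item $-\frac1N\log p(\Y^\circ)\to F(\tau^2)$ and $\frac1M\|\z\|^2\to\tau^2$.
\item $\frac1N\|\Phi^\top\z-g(\m)\|^2\to0$.
\item $\frac1N\sum_j\phi(m_j)\to\E\phi(\eta(H))$ for every continuous $\phi$
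of at most quadratic growth.
\item $\frac1N\|\widetilde\X-\m\|^2\to0$ and
$\frac1N\|\X-\widetilde\X\|^2\to\mmse(\tau^2)$.
\end{enumerate}
\end{lemma}

Part (b) is the TAP equation, and statements of this type are known
\cite{CFLM}. Appendix~\ref{app:tap} derives the version we need from
\eqref{eq:replica} by the cavity method \cite{Tal}. It places $\m$ near the
explicit surface on which $g(\m)$ lies in the row space of $\Phi$.

The geometry of this surface enters through two determinants. For a positive
diagonal matrix $\Theta$, let
\begin{equation}\label{eq:J}
J(\Theta)=\det\Theta\,\det(\Phi\Theta^{-1}\Phi^\top)
=\sum_{|\mathcal S|=M}\det(\Phi_{\mathcal S})^2
\prod_{j\notin\mathcal S}\Theta_{jj}.
\end{equation}
The second form is the Cauchy-Binet formula. It shows that $J$ is
non-decreasing in each entry and homogeneous of degree $N-M$.

\begin{lemma}\label{lem:rmt}
There is a constant $B$ such that the following holds almost surely. The $M$
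singular values of $\Phi$ eventually lie in $[1/B,B]$. Moreover, consider any
sequence of uniformly bounded diagonal matrices $\Theta$, possibly depending
on $\Phi$, whose empirical laws converge to the law of some $T$.
\begin{enumerate}[(a)]
\item If $T$ is distributed as $G$, then for every $\epsilon>0$ the
eigenvalues $\lambda_j$ of $c\Theta+\Phi^\top\Phi$ satisfy
\[
\lim\frac1N\sum_j\log(|\lambda_j|+\epsilon)
\le(1-\alpha)\log c-\E\log V-\alpha(1-c)+\epsilon/c .
\]
\item If the diagonal entries are bounded below by a positive constant, then
$\frac1N\log J(\Theta)\to\psi(T)-\alpha$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:rmt}. By passing to subsequences, (a) and
(b) also hold in probability for random $\Theta$ whose empirical laws
converge in probability.

Call a deterministic sequence of matrices \textit{regular} if the conclusions
of Lemma~\ref{lem:rmt} hold for it, and those of Lemma~\ref{lem:tap} hold
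with $\Phi$ held fixed. Countably many test functions suffice in
Lemma~\ref{lem:tap}(c). Hence every sequence of dimensions has a subsequence
along which the random matrices are almost surely regular. In the rest of
this section we work along such a subsequence and condition on $\Phi$. We set
$\theta=\beta/17$, and note that $\Psi=\psi(G^2)+2\E\log V$.

\subsection{Converse and Codebook Design}

\begin{proposition}\label{prop:conv}
Fix a regular sequence and a sufficiently small $d>0$. If random vectors
$\widehat\m$ satisfy $\E\|\m-\widehat\m\|^2\le Nd$, then
\[
\liminf\frac1NI(\Y^\circ;\widehat\m)\ge\frac\alpha2\log\frac\Lambda d
-O(d^\theta).
\]
\end{proposition}

\begin{proposition}\label{prop:ach}
Fix a sufficiently small $d>0$. For almost every regular sequence there are
codebooks $\mathcal C\subset\mathbb R^N$, with codevectors of norm
$O(\sqrt N)$, such that
\[
\limsup\frac1N\log|\mathcal C|\le\frac\alpha2\log\frac\Lambda d+O(d^\theta)
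\]
and $\min_{\bu\in\mathcal C}\|\m-\bu\|^2\le Nd(1+O(d^\theta))$ with
probability tending to one.
\end{proposition}

In both statements, how small $d$ must be depends only on
$(\kappa,\alpha,\sigma)$. The converse (Appendix~\ref{app:conv}) linearizes
the TAP equation around the decoder's output. The codebook
(Appendix~\ref{app:ach}) is drawn from a thin tube around the TAP surface.
Its volume is bounded by a first-moment calculation, in the spirit of
Kac-Rice counts of TAP solutions \cite{FMM}.

\subsection{Proof of Theorem~\ref{thm:main}}
It suffices to prove that \eqref{eq:main} eventually holds for almost every
regular sequence. Since $0\le D^\star\le K$, bounded values of $Cr$ are
covered by enlarging $A$. So let $d_0=\Lambda2^{-2Cr/\alpha}$ be small, and
note that $\frac\alpha2\log(\Lambda/d_0)=Cr\log2$. By
Lemma~\ref{lem:tap}(d), $D_{cs}/N\to\mmse(\tau^2)$. Let $A_1$ be a large
constant.

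Suppose that infinitely often some scheme has
$D_q\le Nd_0(1-2A_1d_0^\theta)$. By Lemma~\ref{lem:tap}(d), these schemes
eventually satisfy $\E\|\m-\widehat\X\|^2\le Nd$ with
$d=d_0(1-A_1d_0^\theta)$. In the coupling, $\Y^\circ\to\Y\to\widehat\X$ is a
Markov chain, so $I(\Y^\circ;\widehat\X)\le RC\log2$.
Proposition~\ref{prop:conv} gives
$0\ge\frac\alpha2A_1d_0^\theta-O(d_0^\theta)$, which is false for large
$A_1$.

For the upper bound, apply Proposition~\ref{prop:ach} with
$d=d_0(1+A_1d_0^\theta)$. For large $A_1$ we have
$\limsup\frac1N\log|\mathcal C|<Cr\log2$. The encoder finds the codevector
nearest to $\widetilde\X$ and sends its index with a channel code of
vanishing maximal error probability. By Lemma~\ref{lem:tap}(d),
$\|\widetilde\X-\widehat\X\|^2\le Nd_0(1+O(d_0^\theta))$ with probability
tending to one. Since $\E\|\widetilde\X-\widehat\X\|^4=O(N^2)$, the
complementary event contributes $o(N)$ to $D_q$. \hfill$\square$

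\section{Conclusion}\label{sec:concl}
We have replaced the asymptotic lower bound of \cite{SCS} by a two-sided
formula with the exact floor, exponent and leading constant. The formula is
sharp for Gaussian matrices when the dimension grows first and the rate per
component is then large. At a fixed rate it determines the optimal MSE only
up to the error term in \eqref{eq:main}. The exact curve at low rates, the
constant for other matrix ensembles, and an efficient quantizer attaining
$\Lambda$ are not settled here.

\appendices

\section{Proof of Lemma~\ref{lem:tap}}\label{app:tap}

Let $\mathcal D=(\Phi,\Y^\circ)$. Let $(\X',\W')$ be a conditionally
independent copy of $(\X^\circ,\W)$ given $\mathcal D$, and write
$\langle\cdot\rangle$ for the expectation over this copy. Then
$\langle\W'\rangle=c\z$, and for every vector $\mathbf v$,
\begin{equation}\label{eq:shift}
\frac{p(\Y^\circ+\mathbf v)}{p(\Y^\circ)}
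=\left\langle\exp\left\{-\frac{\mathbf v^\top\W'+\|\mathbf v\|^2/2}{\sigma^2}
\right\}\right\rangle .
\end{equation}
By Jensen's inequality, $m_j$ and
$c\,\Phi_j^\top\z=\E[\Phi_j^\top\W|\mathcal D]$ have bounded fourth moments.

\textit{Step 1: Concentration of the likelihood.} Regard $\log p(\Y^\circ)$
as a function of $(\W,\Phi,\X^\circ)$. Its gradients in $\W$ and $\Phi$ are
$-\langle\W'\rangle/\sigma^2$ and
$-\langle\W'(\X^\circ-\X')^\top\rangle/\sigma^2$. Their mean squared
Euclidean norms are $O(N)$ and $O(N^2)$. By \eqref{eq:shift} and Jensen's
inequality, changing $X_j^\circ$ by $\delta$ lowers the function by at most
$(c|\delta\,\Phi_j^\top\z|+\delta^2\|\Phi_j\|^2/2)/\sigma^2$. The entries of
$\Phi$ have variance $1/M$, so the Efron-Stein and Gaussian Poincar\'e
inequalities give $\mathrm{Var}\log p(\Y^\circ)=O(N)$. With
\eqref{eq:replica}, $-\frac1N\log p(\Y^\circ)\to\min F$ in $L^2$. This holds
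at every noise level.

\textit{Step 2: The noise overlap.} Let $p_t$ be the density of
$\Y_t=\Phi\X^\circ+t\W$ given $\Phi$. By Step~1, $-\frac1M\log p_t(\Y_t)$
tends in probability to
\[
q(t)=\min_x\left\{\frac{\mathsf i(x)}\alpha+\frac12\log(2\pi x)
+\frac{t^2\sigma^2}{2x}\right\}.
\]
The minimizer at $t=1$ is unique, so $q'(1)=c$ by the envelope theorem. By
Markov's inequality, $p(\Y_t)\le Mp_t(\Y_t)$ with probability at least
$1-1/M$. Taking $\mathbf v=s\W$ in \eqref{eq:shift} gives
\[
\frac1M\log\left\langle e^{-s\W^\top\W'/\sigma^2}\right\rangle
\le q(1)-q(1+s)+\frac{s^2}2+o_{\PP}(1).
\]
The deterministic part is $-cs+o(s)$ as $s\to0$. Chernoff's bound, with small
$s$ of either sign, yields
\begin{equation}\label{eq:overlap}
\W^\top\W'/M\to c\sigma^2
\end{equation}
in probability. Second moments are bounded, so the limit also holds in $L^1$.
Taking conditional expectations, $\W^\top\langle\W'\rangle/M$ and
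$\|\langle\W'\rangle\|^2/M$ have the same $L^1$ limit. This completes (a).

\textit{Step 3: Two coordinates.} Put $\x=(X_1^\circ,X_2^\circ)$,
$\U=\Y^\circ-\sum_{j\ge3}\Phi_jX_j^\circ$ and
$\bxi=(\Phi_1^\top\U,\Phi_2^\top\U)$. Let $\PP^0$ be the law under which
$(\Phi,\X^\circ)$ is distributed as before, but
$\U\sim\mathcal N(\mathbf 0,\sigma^2\I_M)$ is independent of it. Then
\[
\frac{d\PP}{d\PP^0}=L_N=\exp\frac{\x^\top\bxi-\|\Phi_1x_1+\Phi_2x_2\|^2/2}
{\sigma^2}.
\]
Under $\PP^0$, $L_N-L\to0$ in probability, where
$L=\exp\{(\x^\top\bxi-\|\x\|^2/2)/\sigma^2\}$. Let
$\bar\U=\E^0[\U|\mathcal D]$ and $\bH=(\Phi_1^\top\bar\U,\Phi_2^\top\bar\U)/c$.
Both are functions of $\mathcal D$.

Under $\PP^0$, let $(\x',\U',\bxi')$ be a conditionally independent copy
given $\mathcal D$. Step~2 applies to the model with $N-2$ columns. It shows
that the Gram matrix of $(\bar\U,\U-\bar\U,\U'-\bar\U)/\sqrt M$ tends to
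$\sigma^2\mathrm{diag}(c,1-c,1-c)$. The Gaussian columns $\Phi_1,\Phi_2$ are
independent of these three vectors. Therefore $(\bH,\x,\bxi,\x',\bxi')$
converges in law to a limit in which
\[
\bH\sim\mathcal N(\mathbf 0,\tau^2\I_2),\qquad
\bxi=c\bH+\sigma\sqrt{1-c}\,\mathbf Z,\qquad
\bxi'=c\bH+\sigma\sqrt{1-c}\,\mathbf Z' .
\]
Here $\mathbf Z,\mathbf Z'$ are standard Gaussian, and
$\bH,\x,\x',\mathbf Z,\mathbf Z'$ are independent. For a function
$\phi(\bH,\x,\bxi)$, let $\bar\phi(\bH)$ be its conditional mean given $\bH$
under this limit, and let $\phi'=\phi(\bH,\x',\bxi')$. If $\phi$ is bounded
and continuous, then
\begin{equation}\label{eq:cond}
\E^0\big(\E^0[\phi|\mathcal D]-\bar\phi(\bH)\big)^2
=\E^0\big[(\phi-\bar\phi(\bH))(\phi'-\bar\phi(\bH))\big]\to0 .
\end{equation}

The variable $L$ has mean one under the limit law, so $(L_N)$ is uniformly
integrable under $\PP^0$. Consequently, under $\PP$ the triple
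$(\bH,\x,\bxi)$ converges to the limit law tilted by $L$. Under the tilted
law, $(x_1,H_1)$ and $(x_2,H_2)$ are independent copies of $(X_0,H)$, and
$\bxi-\x$ equals $c(\bH-\x)$ plus independent centered noise. Hence
$\overline{\phi L}=0$ for both
\[
\phi=k(\bH)\,(x_1-\eta(H_1))\qquad\text{and}\qquad
\phi=k(\bH)\,\big(\xi_1-x_1-c(H_1-\eta(H_1))\big),
\]
where $k$ is any continuous function of compact support. These $\phi$ have
bounded second moments under $\PP$, so $\phi L_N$ is uniformly integrable
under $\PP^0$. Applying \eqref{eq:cond} to truncations of $\phi L$ gives
\[
\E\big|\E[\phi|\mathcal D]\big|=\E^0\big|\E^0[\phi L_N|\mathcal D]\big|\to0 .
\]
Under $\PP$, the vector $\bH$ is tight and $\Phi_1^\top\W-(\xi_1-x_1)\to0$ in
$L^2$. We conclude that, in probability,
\[
m_1-\eta(H_1)\to0,\qquad \Phi_1^\top\z-(H_1-\eta(H_1))\to0,
\]
and likewise for the second coordinate.

Since $g$ is Lipschitz and $g(\eta(s))=s-\eta(s)$, we get
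$\Phi_1^\top\z-g(m_1)\to0$ in probability. Bounded fourth moments and
exchangeability give (b). Also, $(X_1^\circ,m_1)$ and $(X_2^\circ,m_2)$
converge to independent copies of $(X_0,\eta(H))$. A variance computation for
bounded test functions, followed by truncation, gives (c) and
$\|\X^\circ-\m\|^2/N\to\mmse(\tau^2)$ in $L^1$.

\textit{Step 4: Exact sparsity.} We use increments of mutual information, as
in \cite{RP}. Let $\mathcal T$ be the set on which the supports of $\X$ and
$\X^\circ$ differ, and let $S=(K^\circ,\mathcal T,\mathbf a_{\mathcal T})$.
Then $\X-\X^\circ$ is a function of $S$, and
$\E\|\X-\X^\circ\|^2=\E|\mathcal T|=o(N)$.

Extend $\Phi$ and $\W$ to $2M$ rows with the same entry distributions. For
either source, let $\Y_1^k$ be the first $k\le2M$ measurements. The entropy
of $(K^\circ,\mathcal T)$ is $o(N)$. Given this pair and $\Phi$, the Gaussian
channel bound shows that the measurements carry at most
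$\E|\mathcal T|/\sigma^2$ nats about $\mathbf a_{\mathcal T}$. Thus
$I(S;\Y_1^k|\Phi)=o(N)$.

For each source, consider the two sequences
\[
h(\Y_1^k|\Phi)-h(\W_1^k),\qquad h(\Y_1^k|\Phi,S)-h(\W_1^k).
\]
They are concave in $k$ by exchangeability of the rows, and they differ by
$o(N)$. The second is the same for both sources. By \eqref{eq:replica} and
rescaling, all four sequences, evaluated at $k=\lfloor tM\rfloor$ and divided
by $N$, converge to
\[
\min_x\left\{\mathsf i(x)+\frac{t\alpha}2
\left(\log\frac{tx}{\sigma^2}+\frac{\sigma^2}{tx}-1\right)\right\}.
\]
This function is differentiable at $t=1$, where the minimizer is unique. By
concavity, the increments of the four sequences at $k=M$ have a common limit.
Hence $I(S;Y_{M+1}|\Y_1^M,\Phi)\to0$ for either source.

Since $\E Y_{M+1}^4$ is bounded, Pinsker's inequality and truncation show
that revealing $S$ changes $\E[Y_{M+1}|\Y_1^M,\Phi]$ by $o(1)$ in $L^2$. This
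change is the inner product of row $M+1$ with the change in the posterior
mean of the source. That row is independent of the latter change and has
covariance $\I_N/M$. So revealing $S$ changes each of $\widetilde\X$ and $\m$
by $o(N)$ in mean squared norm. Once $S$ is revealed, the two posterior means
differ by exactly $\X-\X^\circ$. This proves the first limit in (d), and the
second then follows from Step~3. \hfill$\square$

\section{Proof of Lemma~\ref{lem:rmt}}\label{app:rmt}

The singular value bounds fail with exponentially small probability
\cite{DS}. We also use the theorem of Silverstein and Bai \cite{SB}. For
deterministic $\Theta$ with limiting law that of $T$, the empirical spectral
law of $\Theta+\Phi^\top\Phi$ converges almost surely to a law $\nu_T$. For
$\mathrm{Im}\,\zeta>0$, the transform $S=\int(x-\zeta)^{-1}d\nu_T(x)$ is the
unique solution with positive imaginary part of
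\begin{equation}\label{eq:SB}
S=\E\left(T-\zeta+\frac{\alpha}{\alpha+S}\right)^{-1}.
\end{equation}

\textit{Step 1: Uniformity in $\Theta$.} We use spectral concentration as in
\cite{GZ}. Let $\phi$ be $1$-Lipschitz. By the Hoffman-Wielandt inequality,
the map $\Phi\mapsto\frac1N\mathrm{Tr}\,\phi(\Theta+\Phi^\top\Phi)$ is
$2B/\sqrt N$-Lipschitz in Frobenius norm on $\{\|\Phi\|\le B\}$. A Lipschitz
extension deviates from its median by more than $\epsilon$ with probability
at most $2e^{-MN\epsilon^2/(8B^2)}$. The number of diagonal matrices with
entries in a fixed bounded subset of $\epsilon\mathbb Z$ is only exponential
in $N$. Rounding $\Theta$ to this grid changes the normalized trace by at
most $\epsilon$, and \cite{SB} identifies the limits of the medians. Apply
the union bound and the Borel-Cantelli lemma to countably many $\phi$ and
grids. Almost surely, the convergence to $\nu_T$ then holds simultaneously
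for all the sequences $\Theta$ in the lemma.

\textit{Step 2: The logarithmic integral.} Suppose that $w_0>0$, that $T+w_0$
is bounded below by a positive constant, and that
\begin{equation}\label{eq:w0}
\E\frac{w_0}{T+w_0}=\alpha(1-w_0),\qquad\E\frac{w_0^2}{(T+w_0)^2}\le\alpha .
\end{equation}
We claim that $\nu_T$ is carried by $(0,\infty)$, that
$\int x^{-1}d\nu_T=\alpha(1-w_0)/w_0$, and that
\begin{equation}\label{eq:logint}
\int\log x\,d\nu_T=\E\log(T+w_0)-\alpha\log w_0-\alpha(1-w_0).
\end{equation}

For $w\ge w_0$, put $S_k(w)=\E(T+w)^{-k}$, $Q(w)=\alpha/(\alpha+S_1(w))$ and
$\zeta(w)=Q(w)-w$. By \eqref{eq:w0}, $Q(w_0)=w_0$ and $Q'(w_0)\le1$. Since
$S_1S_3\ge S_2^2$,
\[
Q''=-2\alpha\,\frac{S_3(\alpha+S_1)-S_2^2}{(\alpha+S_1)^3}<0 .
\]
So $\zeta'<0$ on $(w_0,\infty)$, and $\zeta$ maps this interval onto
$(-\infty,0)$. Near any point of $(-\infty,0)$, the analytic inverse
$w(\zeta)$ sends the upper half-plane into the lower one, where
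$\mathrm{Im}\,S_1>0$. Also $S_1(w(\zeta))$ solves \eqref{eq:SB}, so it is the
transform of $\nu_T$. It is real on the negative axis, and Stieltjes
inversion gives $\nu_T((-\infty,0))=0$. Next,
\[
\int\log(x-\zeta(w))\,d\nu_T(x)=\E\log(T+w)-\alpha\log Q(w)-\alpha(1-Q(w)),
\]
because both sides have derivative $(1-Q')S_1$ and equal $\log w+o(1)$ as
$w\to\infty$. Let $w\downarrow w_0$ here and in the transform. The claim
follows by monotone convergence.

\textit{Step 3: The two cases.} For (a), apply Step~2 to $cG$ with $w_0=c$.
Then $cG+c=c/V$, and \eqref{eq:w0} is exactly \eqref{eq:fix}. The bound
follows from \eqref{eq:logint} and $\log(x+\epsilon)\le\log x+\epsilon/x$.

For (b), let $t_\epsilon>0$ solve $\E[t/(T+t)]=\alpha(1-\epsilon t)$. Apply
Step~2 to $\epsilon T$ with $w_0=\epsilon t_\epsilon$. Here the second
condition in \eqref{eq:w0} follows from the first. Since
$\det(\epsilon\Theta+\Phi^\top\Phi)=\epsilon^{N-M}\det\Theta\,
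\det(\epsilon\I_M+\Phi\Theta^{-1}\Phi^\top)$, we get
\[
\frac1N\log\left[\det\Theta\,\det(\epsilon\I_M+\Phi\Theta^{-1}\Phi^\top)\right]
\to\E\log(T+t_\epsilon)-\alpha\log t_\epsilon-\alpha(1-\epsilon t_\epsilon).
\]
The eigenvalues of $\Phi\Theta^{-1}\Phi^\top$ are bounded away from zero, so
we may let $\epsilon\to0$. Then $t_\epsilon$ tends to the minimizer in
$\psi(T)$, which proves (b). \hfill$\square$

\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

Put $\gamma=d^{1/16}$. All estimates are for sufficiently large $N$.

\textit{Step 1: Making every coordinate accurate.} Let $k_j$ be the integer
nearest to $(m_j-\widehat m_j)/\gamma^4$. Put
$\bu=\widehat\m+\gamma^4\mathbf k$ and $\e=\m-\bu$. Then $|e_j|\le\gamma^4$
and $\E\|\e\|^2\le Nd$. Also $|k_j|\le4(m_j-\widehat m_j)^2/\gamma^8$, so
$\sum_j\E|k_j|\le4N\gamma^8$. Comparison with a two-sided geometric law shows
that the entropy of $\mathbf k$ is $O(\gamma)N$. Hence
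\begin{equation}\label{eq:c1}
I(\Y^\circ;\widehat\m)\ge h(\Y^\circ)-h(\Y^\circ|\bu)-O(\gamma)N .
\end{equation}

\textit{Step 2: Linearization.} Let $\hG=\mathrm{diag}(g'(\bu))$. By Taylor's
formula and Lemma~\ref{lem:tap}(b),
\[
\Phi^\top\z=g(\bu)+\hG\e+\beps,\qquad\E\|\beps\|^2=O(\gamma^8)Nd .
\]
Let $\mathcal B=\{j:|\hG_{jj}|<\gamma\}$, and obtain $\tG$ from $\hG$ by
setting the diagonal entries in $\mathcal B$ to $\gamma$. Since
$\|\hG-\Gamma\|=O(\gamma^4)$,
\begin{equation}\label{eq:tG}
\|\tG-\Gamma\|=O(\gamma),\qquad
|\tG_{jj}|\ge(1-O(\gamma))\max(|\Gamma_{jj}|,\gamma).
\end{equation}
By \eqref{eq:small} and Lemma~\ref{lem:tap}(c),
$|\mathcal B|=O(\gamma^\beta)N$ with probability tending to one.

Put $\widetilde\e=\tG^{-1}(\Phi^\top\z-g(\bu))$ and $\e'=\e-\tG^{-1}\hG\e$.
The vector $\e'$ is supported on $\mathcal B$, and
\[
\e=\widetilde\e+\e'-\tG^{-1}\beps,\qquad
\|\widetilde\e\|\le\|\e\|+\|\beps\|/\gamma,\qquad\|\e'\|\le2\|\e\| .
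\]
Define $\Xi=c\I_M+\Phi\tG^{-1}\Phi^\top$ and
$\Omega=(\Phi\tG^{-2}\Phi^\top)^{1/2}$. Let $\z_0$ minimize
$\|\tG^{-1}(\Phi^\top\z_0-g(\bu))\|$. It is a function of $\bu$, and
$\|\Omega(\z-\z_0)\|\le\|\widetilde\e\|$ by Pythagoras' theorem. Substituting
into $\Y^\circ=\Phi\bu+\Phi\e+c\z$ gives $\Y^\circ=\y_0+\Upsilon\bom$, where
$\y_0$ is a function of $\bu$ and
\[
\Upsilon=\begin{bmatrix}\Xi\Omega^{-1}&\gamma^{-1}\Phi_{\mathcal B}&
\gamma\Phi\end{bmatrix},\qquad
\bom=\big(\Omega(\z-\z_0),\ \gamma\e'_{\mathcal B},\
-\gamma^{-1}\tG^{-1}\beps\big).
\]
The bounds above give $\E\|\bom\|^2\le Nd(1+O(\gamma))$. The matrix
$\Upsilon$ is a function of $\bu$, and
$(\Upsilon\Upsilon^\top)^{-1/2}(\Y^\circ-\y_0)$ has norm at most $\|\bom\|$.
The Gaussian maximum-entropy bound yields
\begin{equation}\label{eq:c2}
h(\Y^\circ|\bu)\le\frac12\E\log\det(\Upsilon\Upsilon^\top)
+\frac M2\log\frac{2\pi eNd}{M}+O(\gamma)N .
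\end{equation}

\textit{Step 3: The determinant.} The term
$\gamma^{-2}\Phi_{\mathcal B}\Phi_{\mathcal B}^\top$ of
$\Upsilon\Upsilon^\top$ has rank at most $|\mathcal B|$, and is dominated by
$\gamma^{-4}$ times the term $\gamma^2\Phi\Phi^\top$. Hence, if $s_i$ are the
singular values of $\Xi\Omega^{-1}$,
\[
\det(\Upsilon\Upsilon^\top)^{1/2}
\le(1+\gamma^{-4})^{|\mathcal B|/2}\prod_{i=1}^M(s_i+\gamma B).
\]
By the singular value decomposition, the product equals
$|\det(\Xi\Omega^{-1}+\Delta)|$ for some $\Delta$ of norm $\gamma B$. The
matrix $\Omega^{-1}\Phi\tG^{-1}$ has orthonormal rows. So
$\Delta_1=\Delta\Omega^{-1}\Phi\tG^{-1}$ also has norm $\gamma B$, and
\[
\Xi+\Delta\Omega=c\I_M+(\Phi+\Delta_1)\tG^{-1}\Phi^\top .
\]
Sylvester's determinant identity now gives
\[
\prod_{i=1}^M(s_i+\gamma B)
=c^{M-N}\,\frac{|\det(c\tG+\Phi^\top\Phi+\Phi^\top\Delta_1)|}
{J(\tG^2)^{1/2}} .
\]
The matrix in the numerator is within $O(\gamma)$ of $c\Gamma+\Phi^\top\Phi$
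in operator norm. By Weyl's inequality for singular values, the numerator is
at most $\prod_j(|\lambda_j|+O(\gamma))$, where $\lambda_j$ are the
eigenvalues of $c\Gamma+\Phi^\top\Phi$. Lemma~\ref{lem:rmt}(a) bounds this
product. For the denominator, \eqref{eq:J}, \eqref{eq:tG} and
Lemma~\ref{lem:rmt}(b) give, with probability tending to one,
\[
\tfrac1N\log J(\tG^2)\ge\psi(\max(G^2,\gamma^2))-\alpha-O(\gamma)
\ge\psi(G^2)-\alpha-O(\gamma).
\]
Since $\gamma^\beta\log(1/\gamma)=O(d^\theta)$, it follows that, with
probability tending to one,
\begin{equation}\label{eq:c3}
\frac1{2N}\log\det(\Upsilon\Upsilon^\top)
\le-\frac\Psi2+\alpha c-\frac\alpha2+O(d^\theta).
\end{equation}
For fixed $\gamma$, the left-hand side is always bounded above by a constant.
So \eqref{eq:c3} also bounds the upper limit of its expectation.

Finally,
$h(\Y^\circ)/N\to\mathsf i(\tau^2)+\frac\alpha2\log(2\pi\tau^2)+\frac{\alpha c}2$
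by Lemma~\ref{lem:tap}(a). Combining \eqref{eq:c1}, \eqref{eq:c2} and
\eqref{eq:c3},
\[
\liminf\frac1NI(\Y^\circ;\widehat\m)\ge\mathsf i(\tau^2)+\frac\Psi2
-\frac{\alpha c}2+\frac\alpha2\log\frac{\alpha\tau^2}d-O(d^\theta)
=\frac\alpha2\log\frac\Lambda d-O(d^\theta).
\]
This is the claim. \hfill$\square$

\section{Proof of Proposition~\ref{prop:ach}}\label{app:ach}

Here we define $\gamma$ by $d=\alpha\gamma^4$. Let $e^{-\ell}$ be the density
of $\eta(H)$. By \eqref{eq:eta}, $|\ell'(u)|=O(1+|u|)$, and $\ell$ grows at
least quadratically. Moreover,
\[
\E\ell(\eta(H))=h(\eta(H))=\mathsf i(\tau^2)+\tfrac12\log(2\pi e\tau^2)
+\E\log V .
\]
Put $\chi=\E(H-\eta(H))^2=\tau^2-\mmse(\tau^2)=\tau^2(1-\alpha(1-c))$. By
Lemma~\ref{lem:tap}(b) and (c), $\|\Phi^\top\z\|^2/N\to\chi$ in probability.

\textit{Step 1: The tube.} For a large constant $B_1$, let $\mathcal U$ be
the set of $(\bu,\w)\in\mathbb R^N\times\mathbb R^M$ such that
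\begin{align*}
\textstyle\sum_j\ell(u_j)&\le N(h(\eta(H))+\gamma),&
\big|\|\w\|^2/M-\tau^2\big|&\le\gamma,\\
\|\Phi^\top\w\|^2&\ge N(\chi-\gamma),&
\|\Phi^\top\w-g(\bu)\|^2&\le N\gamma^6(1+B_1\gamma).
\end{align*}
The first condition forces $\|\bu\|=O(\sqrt N)$, and confines $\bu$ to a set
of volume at most $e^{N(h(\eta(H))+\gamma)}$. A ball of squared radius $ns$
in $\mathbb R^n$ has volume at most $(2\pi es)^{n/2}$.

In this step only, we average over $\Phi$. For fixed $\w$, we have
$\Phi^\top\w\sim\mathcal N(\mathbf 0,\frac{\|\w\|^2}M\I_N)$. Under the second
and third conditions, its density is at most
$\exp\{-N(\frac12\log(2\pi\tau^2)+\frac{\chi}{2\tau^2}-O(\gamma))\}$. The
fourth condition confines it to a ball. Integrating over $(\bu,\w)$ bounds
$\E\,\mathrm{vol}(\mathcal U)$. By Markov's inequality and the Borel-Cantelli
lemma, $\mathrm{vol}(\mathcal U)\le N^2\E\,\mathrm{vol}(\mathcal U)$
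eventually, almost surely. Therefore, for large $N$,
\begin{equation}\label{eq:a1}
\frac1N\log\mathrm{vol}(\mathcal U)\le\mathsf i(\tau^2)+\E\log V
+\frac{\alpha(1-c)}2+\frac\alpha2\log(2\pi e\tau^2)
+\frac12\log(2\pi e\gamma^6)+O(\gamma).
\end{equation}

\textit{Step 2: The part of the tube near $\m$.} Fix $\Phi$, and fix
$\Y^\circ$ in an event of probability tending to one on which the limits in
Lemma~\ref{lem:tap}(a)--(c) hold. Draw a Gaussian vector
$(\e,\f)\in\mathbb R^{N+M}$ with density proportional to
\[
\exp\left\{-\frac{\|\e\|^2+\gamma^{-2}\|\Gamma\e-\Phi^\top\f\|^2}
{2\gamma^4}\right\}.
\]
A Schur complement shows that the quadratic form in the numerator has
determinant $\gamma^{-2N}J(\Gamma^2+\gamma^2\I_N)$. Evaluating at the
minimizer for $G^2$ gives $\psi(G^2+\gamma^2)\le\psi(G^2)+O(\gamma^2)$. By
Lemma~\ref{lem:rmt}(b),
\begin{equation}\label{eq:a2}
\frac1Nh(\e,\f)\ge\frac12\log(2\pi e\gamma^6)+\frac\alpha2\log(2\pi e\gamma^4)
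-\frac{\psi(G^2)-\alpha}2-O(\gamma).
\end{equation}

The covariance of $(\e,\gamma^{-1}(\Gamma\e-\Phi^\top\f))$ is $\gamma^4$
times an orthogonal projection. The covariance of $\e$ is
$\gamma^4(\I_N+\gamma^{-2}\Gamma\Pi\Gamma)^{-1}$, where $\Pi$ projects onto
the kernel of $\Phi$. Consider the vectors $\mathbf v$ that satisfy
$\Phi\Gamma\mathbf v=\mathbf 0$ and vanish wherever
$|\Gamma_{jj}|<\sqrt\gamma$. By \eqref{eq:small}, they form a subspace of
codimension at most $M+O(\gamma^{\beta/2})N$. On this subspace,
$\|\Pi\Gamma\mathbf v\|^2=\|\Gamma\mathbf v\|^2\ge\gamma\|\mathbf v\|^2$. The
min-max principle gives
\[
\E\|\e\|^2\le\gamma^4\big(M+O(\gamma^{\beta/2})N+\gamma N\big).
\]
Apply Chebyshev's inequality to the two squared norms, and Markov's
inequality to $\sum_je_j^4$. With probability at least $1/2$,
\[
\|\e\|^2\le Nd(1+O(d^\theta)),\qquad
\|\Gamma\e-\Phi^\top\f\|^2\le N\gamma^6(1+\gamma),\qquad
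\textstyle\sum_je_j^4\le12N\gamma^8 .
\]

On this event, $\|\e\|$ and $\|\f\|$ are $O(\gamma^2)\sqrt N$. So
$(\m+\e,\z+\f)$ satisfies the first three conditions defining $\mathcal U$
when $\gamma$ is small. It also satisfies the fourth for a suitable $B_1$,
because
\begin{align*}
\|\Phi^\top(\z+\f)-g(\m+\e)\|
&\le\|\Phi^\top\z-g(\m)\|+\|\Gamma\e-\Phi^\top\f\|
+O\Big(\big(\textstyle\sum_je_j^4\big)^{1/2}\Big)\\
&\le\sqrt N\gamma^3(1+O(\gamma)).
\end{align*}
The log-density of $(\e,\f)$ has variance $(N+M)/2$. Any set of probability
at least $1/2$ therefore has volume at least $e^{h(\e,\f)-O(\sqrt N)}$.

\textit{Step 3: Random covering.} Subtract \eqref{eq:a2} from \eqref{eq:a1}.
The points of $\mathcal U$ with $\|\bu-\m\|^2\le Nd(1+O(d^\theta))$ make up a
fraction at least $e^{-N\rho}$ of its volume, where
\[
\rho=\mathsf i(\tau^2)+\frac\Psi2-\frac{\alpha c}2
+\frac\alpha2\log\frac{\tau^2}{\gamma^4}+O(\gamma)
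=\frac\alpha2\log\frac\Lambda d+O(\gamma).
\]
The set $\mathcal U$ depends on $\Phi$ but not on $\Y^\circ$. Draw
$\lceil Ne^{N\rho}\rceil$ independent uniform points from it, and let
$\mathcal C$ consist of their $\bu$-parts. Each $\m$ as in Step~2 is left
uncovered with probability at most $e^{-N}$. Averaging over $\Y^\circ$ shows
that some realization of $\mathcal C$ has the required properties.
\hfill$\square$

\section{Proofs of Propositions~\ref{prop:any} and~\ref{prop:ce}}
\label{app:easy}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Given the support $\mathcal S$, the posterior covariance does not depend on
$\y$, and is positive definite on the coordinates in $\mathcal S$. Each
support has posterior probability at least a positive constant times
$e^{-\|\y\|^2/(2\sigma^2)}$. By the law of total covariance,
$\Sigma(\y)\succeq b_0e^{-\|\y\|^2/(2\sigma^2)}\I_N$ for some $b_0>0$. Hence
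$\Lambda_\Phi>0$.

The map $\y\mapsto\Phi\,\E[\X|\Y=\y]$ has the positive definite Jacobian
$\Phi\Sigma(\y)\Phi^\top/\sigma^2$, so it is injective. For
$\U=(\Phi\Phi^\top)^{-1/2}\Phi\widetilde\X$, a change of variables gives
$\frac M{2\pi e}e^{2h(\U)/M}=\Lambda_\Phi$. The matrix
$(\Phi\Phi^\top)^{-1/2}\Phi$ is a contraction, so $\widehat\X$ provides an
estimate of $\U$ with MSE at most $D_q$. Therefore
\[
RC\log2\ge I(\U;\widehat\X)\ge h(\U)-\frac M2\log\frac{2\pi eD_q}M,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ce}]
Let $x=\sigma^2+\kappa/\alpha$. From $\mathsf i(x)\le\kappa/(2x)$ we get
$F(\tau^2)\le F(x)\le\frac\alpha2\log(2\pi ex)$. Equivalently,
$\tau^2e^{2\mathsf i(\tau^2)/\alpha+c-1}\le x$, so
\begin{equation}\label{eq:ratio}
\frac\Lambda{\Lambda_{\rm CE}}\le\frac{1-\varrho}\varrho\,
e^{\Psi/\alpha+1-2c}.
\end{equation}
Apply Jensen's inequality in the definition of $\Psi$, minimize over $t$, and
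then use $\log s\le s-1$ and \eqref{eq:fix}. This gives
\[
\Psi\le\alpha\log\frac{\E V^2}\alpha+(1-\alpha)\log\frac{\E(1-V)^2}{1-\alpha}
\le\alpha(\log\varrho+\varrho+2c-1),
\]
which proves the first claim.

Now let $\alpha>\kappa$ and $\sigma\to0$. Since
$\mathsf i(x)\le\log2+\frac\kappa2\log(1+1/x)$, we have
$F(\tau^2)\le F(\sigma^2)\to-\infty$. This forces $\tau\to0$. By
\eqref{eq:eta}, $V\to\mathbf 1\{X_0\ne0\}$ in probability. For fixed $t$, the
variable $\log((1-V)^2+tV^2)$ is bounded below, and it is uniformly
integrable because $\E V\le1$. Thus $\limsup\Psi\le(\kappa-\alpha)\log t$ for
every $t$, and so $\Psi\to-\infty$. Fatou's lemma gives
$\liminf\varrho\ge\kappa/\alpha$, and the right-hand side of
\eqref{eq:ratio} tends to zero.
\end{proof}

\end{document}
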